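# Limits of Reconditioning in Stochastic MPC with Affine Policies and Two-sided Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper bounds what stochastic model predictive control can gain by re-optimizing affine policies under reconditioned chance constraints. We consider linear Gaussian systems with separate upper and lower chance constraints on each constrained output. The constrained states must determine the undisturbed trajectory, as they do for box constraints and an injective input matrix. For an LQR design with weights aligned to the constraints and an inactive terminal constraint, every online problem after the first has exactly one feasible point. For any convex quadratic cost, the known average cost bound holds with equality if the terminal gain is Pareto efficient for the constrained variances. For aligned gains with positive state weights, the total saving over $T$ steps is $O(\log T)$, and this order is attained. Finally, for symmetric regulation problems, we locate a probability threshold $p^\star\approx0.895$. Below it, reconditioning with a suitable terminal gain matches or beats fixed-gain indirect feedback. Above it, there are problems on which every reconditioning controller loses a factor exponential in the dimension.

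## I. Introduction

Stochastic model predictive control (SMPC) repeatedly optimizes a prediction in which constraints must hold with a prescribed probability. Under Gaussian disturbances, it is difficult to transfer these probabilities to the closed loop. Bartos, Didier, Sieber, Köhler, and Zeilinger [1] achieve this while optimizing affine feedback policies online. Their mechanism is *reconditioning*: a new policy must satisfy each future constraint with at least the conditional probability of the policy it replaces. They prove that the average cost is at most the cost $J(K)$ of the terminal gain $K$.

One would expect a longer horizon or a larger terminal set to improve on this bound. We show that, for a class of two-sided constraints that includes boxes, reconditioning of affine policies

*a)* yields no improvement in average cost over an efficient terminal gain, and can leave nothing to optimize at all,

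*b)* and can be arbitrarily worse than fixed-gain SMPC at high probability levels, for all terminal gains at once.

Both limits persist with exact reconditioning over an infinite horizon and unlimited computation.

#### Related work

Reconditioning originates in the shrinking horizon method of Wang and Gros [2]. It is combined in [1] with convex parameterizations of affine feedback [3], [4]. The simulations in [1], which use a one-sided constraint, show little gain over the initial policy, and this is attributed to a terminal equality constraint. For two-sided constraints, we identify an obstruction that remains when this equality is removed.

Indirect feedback SMPC [5] obtains closed-loop guarantees and the bound $J(K)$ with a fixed gain. Schießl et al. [6] add a lower bound that applies to all admissible controllers. In their linear-quadratic setting, the two bounds meet when $K$ is already optimal. Our lower bound equals $J(K)$ even when better admissible controllers exist. Convergence of SMPC to its terminal controller has also been derived from robust invariance [7], which is unavailable under Gaussian disturbances.

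Several of our tools are known. Covariance formulations of multi-objective control, and the link between Pareto efficiency and LQR weights, can be found in [9], [10]. Kumagai and Oguri [8] use monotonicity of chance constraints in the covariance to characterize optimal affine policies, and one step of Theorem 1 is of this kind. The example in Section VI uses the approximation of balls by zonotopes [11], in the spirit of Kashin's representations [12]. The constant $\sqrt{\pi/2}$ that appears there is that of the little Grothendieck theorem [13].

#### Contribution

The results concern two-sided constraints under Assumption 1 below.

1. For an LQR design aligned with the constraints and an inactive terminal constraint, the shifted policy is the only feasible one, for every disturbance sequence (Theorem 1).
2. The bound $J(K)$ is attained whenever $K$ is efficient, with a converse for controllable systems (Theorem 2). For strictly aligned gains, the accumulated saving is at most logarithmic, which is sharp (Theorem 3).
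3. For symmetric regulation problems, we find the probability level above which fixed-gain SMPC can outperform all reconditioning controllers (Theorem 4).

#### Outline

Section II defines the controller class, and Section III explains the mechanism behind the bounds. Sections IV–VI state the three contributions. Section VII evaluates a small instance, and Section VIII concludes. The longer proofs are collected in the Appendix.

## II. Setup and Preliminaries

### A. Notation

The standard normal distribution function is $F$. For a random vector $X$, let $\|X\|_{L^q}=(\mathbb E\|X\|^q)^{1/q}$. For a gain $K$, let $A_K=A+BK$ and $I_K=[I\ \ K^\top]^\top$.

We write $a\lesssim b$ if $a$ is at most a constant times $b$. The constant may depend on the system, the constraints, the cost, and the aligned gain under discussion with its weights. It does not depend on the controller, the horizon, the time, or the disturbance realization.

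### B. Problem Setup

Consider the stabilizable system

$$x_{t+1}=Ax_t+Bu_t+w_t,\qquad w_t\overset{\text{i.i.d.}}{\sim}\mathcal N(0,\Sigma),\quad\Sigma\succ0,\tag{1}$$

with $x_t\in\mathbb R^n$, $u_t\in\mathbb R^m$, and deterministic $x_0$. Write $\xi_t=(x_t,u_t)$. Each of finitely many nonzero rows $C_j=[G_j\ \ H_j]$ carries two chance constraints,

$$\Pr[C_j\xi_t\le\overline b_j]\ge p,\qquad \Pr[C_j\xi_t\ge-\underline b_j]\ge p,\qquad t\ge0,\tag{2}$$

where $\underline b_j,\overline b_j>0$ and $p\in(1/2,1)$. Set $\mathcal Y_j=[-\underline b_j,\overline b_j]$, $b_j=\max\{\underline b_j,\overline b_j\}$, and $\alpha=F^{-1}(p)$. We speak of *box constraints* if the outputs $C_j\xi$ are the coordinates of $\xi$. The stage cost is

$$\ell(\xi)=\xi^\top W\xi+h^\top\xi,\qquad W\succeq0,$$

and $\mathcal J_T=\sum_{t<T}\mathbb E\,\ell(\xi_t)$ is the accumulated closed-loop cost. The costs in [1] have $W=\operatorname{diag}(Q,R)$.

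Let $\mathcal X=\{j:H_j=0\}$ index the pure state constraints.

**Assumption 1.** There is an integer $L$ such that every undisturbed trajectory of (1) with $G_jx_t=0$ for all $j\in\mathcal X$ and $0\le t\le L$ has $\xi_0=0$.

This holds with $L=1$ for box constraints if $B$ has full column rank. It also holds for a chain of summators in which only the state farthest from the input is constrained. Assumption 1 is in force throughout. By linearity, it implies that every trajectory of (1) satisfies

$$\|\xi_t\|\lesssim\sum_{i=0}^L\Big(\|w_{t+i}\|+\sum_{j\in\mathcal X}|C_j\xi_{t+i}|\Big).\tag{3}$$

For a stabilizing gain $K$, let $S(K)$ solve $S=A_KSA_K^\top+\Sigma$, and define

$$Z(K)=I_KS(K)I_K^\top,\qquad\sigma_j(K)^2=C_jZ(K)C_j^\top,\qquad J(K)=\operatorname{tr}(WZ(K)).$$

Thus $J(K)$ is the average cost of $u=Kx$, denoted $\operatorname{tr}(P\Sigma^{\mathrm w})$ in [1]. We call $K$ *strictly admissible* if $\alpha\sigma_j(K)<\min\{\underline b_j,\overline b_j\}$ for all $j$. In our setting, such a gain satisfies [1, Assumption 1].

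### C. Reconditioning Controllers

A *response* is a family of matrices $\Phi_{t,s}\in\mathbb R^{(n+m)\times n}$, $s<t$, whose state blocks satisfy

$$\Phi^{\mathrm x}_{s+1,s}=I,\qquad\Phi^{\mathrm x}_{t+1,s}=[A\ B]\Phi_{t,s}.$$

These conditions do not couple different columns $s$, so columns of different responses can be combined. The *covariances* $Z_t=\sum_s\Phi_{t,s}\Sigma\Phi_{t,s}^\top$ of a response have state blocks $S_t$ with

$$S_{t+1}=[A\ B]Z_t[A\ B]^\top+\Sigma.\tag{4}$$

Its *variances* are the numbers $C_jZ_tC_j^\top$. By (3), a uniform bound on the variances gives a uniform bound on $Z_t$.

A *plan* at time $k$ is a prediction

$$\xi_{t|k}=\zeta_{t|k}+\sum_{s=k}^{t-1}\Phi_{t,s|k}w_s,\qquad t\ge k,$$

where $\zeta_{\cdot|k}$ is an undisturbed trajectory from $x_k$ and $\Phi_{\cdot|k}$ is a response. Given the past, $C_j\xi_{t|k}$ is Gaussian with mean $\mu^j_{t|k}$ and standard deviation $\sigma^j_{t|k}$. A plan at time $0$ is *admissible* if it satisfies (2), that is,

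$$-\underline b_j+\alpha\sigma^j_{t|0}\le\mu^j_{t|0}\le\overline b_j-\alpha\sigma^j_{t|0}\qquad\text{for all }j,t.\tag{5}$$

The *shifted plan* at time $k$, marked by hats, is the plan from time $k-1$ with the observed $w_{k-1}$ inserted.

**Definition 1.** A *reconditioning controller* starts from an admissible plan. At each $k\ge1$, it selects a plan as a measurable function of $w_0,\dots,w_{k-1}$. For every $t\ge k$, this plan must give each half-space in (2) at least the conditional probability that the shifted plan gives it. The first input of the current plan is applied.

The controller has *terminal gain* $K$ and *horizon* $N\ge1$ if $K$ is stabilizing and the initial plan uses $u_t=Kx_t$ for $t\ge N$. Later plans need not use $K$.

This is the framework of [1, Sec. V] for affine policies, with an arbitrary selection rule. Algorithm 2 of [1] belongs to the class. Its *initial problem* minimizes the expected cost of the first $N$ steps plus the terminal cost associated with $K$, over admissible plans that use $K$ from time $N$ on. Its later problems optimize over convex subsets of the plans allowed by Definition 1, and these subsets contain the shifted plan. If $K$ is strictly admissible and the initial problem is feasible, then [1, Thm. 2] gives (2) and

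$$\limsup_{T\to\infty}\mathcal J_T/T\le J(K).\tag{6}$$

## III. Reconditioning as a Contraction: The Conceptual Idea

Moving the mean of a Gaussian output helps one of its two constraints and harms the other. Reconditioning therefore allows such a move only in exchange for a smaller variance.

**Lemma 1.** Fix $j$, $t$, and $k$. The two reconditioning constraints imply $\sigma\le\hat\sigma$. If $\hat\sigma>0$, they are equivalent to

$$r:=\sigma/\hat\sigma\le1,\qquad\mu=r\hat\mu+(1-r)y\quad\text{for some }y\in\mathcal Y_j.\tag{7}$$

*Proof.* If $\hat\sigma=0$, one half-space has probability one under the shifted plan, which forces $\sigma=0$. If $\sigma=0<\hat\sigma$, both probabilities must stay positive, which means $\mu\in\mathcal Y_j$. Otherwise, the constraints read $\overline b_j-\mu\ge r(\overline b_j-\hat\mu)$ and $\underline b_j+\mu\ge r(\underline b_j+\hat\mu)$. Together they give

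$$-(1-r)\underline b_j\le\mu-r\hat\mu\le(1-r)\overline b_j,$$

which is (7). ∎

The initial plan thus fixes a variance budget for each output and time. Corrections of the predicted states can use only the part of this budget that the disturbances do not consume.

To make this precise, define the *realized response* $(\Phi_{t,s|s})_{s<t}$. It takes column $s$ from the last plan made before $w_s$ is observed. Let $Z_t$ be its covariances, which are random matrices, and let $Z^0_t$ be those of the initial plan. Define the unused budget $d^j_t$ and the correction $g_t$ by

$$d^j_t=C_j(Z^0_t-Z_t)C_j^\top,\qquad e_t=\sum_{s<t}\Phi_{t,s|s}w_s,\qquad\xi_t=\zeta_{t|0}+e_t+g_t.\tag{8}$$

**Lemma 2 (Variance budget).** Every reconditioning controller has the following properties.

1. For every realization, $d^j_t\ge0$ and $\|\zeta_{t|0}\|+\|Z^0_t\|+\|Z_t\|\lesssim1$. Moreover, $\mathbb Ee_t=0$ and $\mathbb Ee_te_t^\top=\mathbb EZ_t$.
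2. The sequence $g_t$ is an undisturbed trajectory. For $j\in\mathcal X$,
$$|C_jg_t|\le\min\Big\{1,\frac{d^j_t}{2G_j\Sigma G_j^\top}\Big\}\,Y^j_t,\tag{9}$$
where $\|Y^j_t\|_{L^2}\le2b_j(1+1/\alpha)$ and $\|Y^j_t\|_{L^4}\lesssim1$.
3. With $\theta_t=\min\{1,\sum_{i=0}^L\sum_{j\in\mathcal X}d^j_{t+i}\}$,
$$\big|\mathbb E\ell(\xi_t)-\ell(\zeta_{t|0})-\operatorname{tr}(W\,\mathbb EZ_t)\big|\lesssim\|\theta_t\|_{L^2}.\tag{10}$$

*Proof.* See Appendix A. ∎

## IV. Uniqueness of the Feasible Plan

We call a stabilizing gain $K$ *aligned*, with weights $\lambda_j\ge0$, if there are $\Pi\succeq0$ and $\Gamma\succ0$ such that

$$\sum_j\lambda_j(C_j\xi)^2+\|Ax+Bu\|_\Pi^2-\|x\|_\Pi^2=\|u-Kx\|_\Gamma^2\qquad\text{for all }\xi=(x,u).\tag{11}$$

This is the Riccati equation for a weighted sum of the squared constrained outputs. The gain is *strictly aligned* if, in addition, $\lambda_j>0$ for all $j\in\mathcal X$. Under box constraints, the LQR gain for any diagonal $Q,R\succ0$ is strictly aligned.

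**Theorem 1 (Only one feasible plan).** Let $K$ be aligned with weights $\lambda_j$, and let $W=\sum_j\lambda_jC_j^\top C_j$.

1. Suppose that the solution of the initial problem remains optimal when the constraints for $t\ge N$ are deleted. Consider any reconditioning controller that starts from this solution. For every $k\ge1$ and every disturbance sequence, the shifted plan is the only plan allowed by Definition 1.
2. The hypothesis of statement 1 holds for all sufficiently large $N$ if $h=0$, $K$ is strictly admissible, and the initial problem is feasible for some horizon.

*Proof.* See Appendix C. ∎

Under these conditions, Algorithm 2 of [1] applies exactly the inputs of the affine policy computed at time $0$. Any number of constraints may be active during the first $N$ steps.

## V. Closed-loop Performance Limits

From here on, the stage cost need not be related to $K$, and the terminal constraint may be active.

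### A. Average Cost

A stabilizing gain $K$ is *efficient* if no other stabilizing gain $K'$ has $\sigma_j(K')\le\sigma_j(K)$ for all $j$. Aligned gains are efficient (Appendix B).

**Theorem 2 (Attainment of the average cost bound).** Let $K$ be stabilizing.

1. If $K$ is efficient, then every reconditioning controller with terminal gain $K$ satisfies $\mathcal J_T/T\to J(K)$, for every horizon and every stage cost.
2. If $K^\circ$ is strictly aligned, then every reconditioning controller with terminal gain $K$ satisfies
$$\limsup_{T\to\infty}|\mathcal J_T/T-J(K)|\lesssim\|K-K^\circ\|,$$
with a constant independent of $K$.
3. Suppose that $(A,B)$ is controllable and $K$ is not efficient. For $x_0=0$, a suitable $W\succeq0$, and sufficiently wide intervals $\mathcal Y_j$, some reconditioning controller with terminal gain $K$ has average cost below $J(K)$.

*Proof.* See Appendix D. ∎

**Remark 1.** Statement 1 applies even if $K$ is easy to improve on. Let $x_0=0$, let $K$ be strictly admissible, and suppose that $h^\top\xi\ne0$ for some equilibrium $\xi$. Adding a suitable small constant to $u=Kx$ then preserves (2) and lowers the average cost. If $K$ is efficient, no reconditioning controller with terminal gain $K$ obtains any fraction of this improvement.

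### B. Accumulated Cost

For strictly aligned gains, we can bound the saving that remains in the transient.

**Theorem 3 (Logarithmic total saving).** Let $K$ be strictly aligned. Every reconditioning controller with terminal gain $K$ and horizon $N$ satisfies

$$|\mathcal J_T-TJ(K)|\lesssim N+\log T\qquad(T\ge1),\tag{12}$$

$$\sum_{t\ge T}\mathbb E\|u_t-Kx_t\|^2\lesssim\frac1{T-N+1}\qquad(T\ge N).\tag{13}$$

The logarithm is necessary. There are a box-constrained problem with $n=m=2$, a strictly aligned $K$, and a reconditioning controller with terminal gain $K$ such that $\mathcal J_T\le TJ(K)-\gamma\log T$ for some $\gamma>0$ and all large $T$.

*Proof.* See Appendix E. ∎

## VI. Comparison with Fixed Feedback

Theorem 2 suggests starting from a deliberately inefficient plan, so that there is variance to trade later. We now allow every admissible initial plan and compare the whole class with fixed-gain SMPC.

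A *symmetric regulation problem* has $\underline b_j=\overline b_j=b_j$, $x_0=0$, and $\ell=\|x\|_Q^2+\|u\|_R^2$. Let $K_0$ be strictly admissible, and let $\xi^{K_0}_t$ be the trajectory of (1) under $u=K_0x$. A *tube controller* is a causal controller that, for some such $K_0$, satisfies

$$|C_j(\xi_t-\xi^{K_0}_t)|\le b_j-\alpha\|C_j\xi^{K_0}_t\|_{L^2}\qquad\text{almost surely, for all }j,t.\tag{14}$$

Condition (14) implies (2). Indirect feedback SMPC [5] enforces it through its tightened nominal constraints.

**Theorem 4 (Probability threshold).** Let $p^\star=F(\sqrt{\pi/2})\approx0.895$.

1. Let $p<p^\star$. For every symmetric regulation problem and every tube controller, there is a strictly admissible $K$ with $J(K)\le\liminf_T\mathcal J_T^{\mathrm{tube}}/T$. Algorithm 2 of [1] with this gain is feasible for every horizon, and its average cost is at most that of the tube controller.
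2. Let $p>p^\star$. There is $\gamma>0$ such that, for every integer $\nu\ge1$, some symmetric regulation problem with $O(\nu)$ states and inputs has the following properties. It has box constraints, diagonal $Q,R\succ0$, and strictly admissible gain $K_0=0$. Indirect feedback SMPC with this gain and any horizon achieves
$$\limsup_T\mathcal J_T/T\le3e^{-\gamma\nu},$$
whereas every reconditioning controller has
$$\liminf_T\mathcal J_T/T\ge\gamma\nu.$$

*Proof.* See Appendix F. ∎

The system in statement 2 has states $x^a,x^b\in\mathbb R^\nu$ and $x^c\in\mathbb R^m$, with

$$x^a_{t+1}=w^a_t,\qquad x^b_{t+1}=x^a_t+Mu_t+\delta w^b_t,\qquad x^c_{t+1}=\delta u_t+w^c_t.\tag{15}$$

The disturbances are independent and standard normal, and $\delta>0$ is small. The task is to cancel $x^a$ with bounded inputs.

The state $x^c$ is almost unaffected by the input, and its bounds are inactive for the tube controller. Under reconditioning, however, at most $O(\delta^2)$ of its variance can be traded. By (9), the input corrections are then $O(\delta)$, which prevents the controller from using the full input range.

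## VII. Numerical Example

The loss is already visible with three states and one input. Take (15) with $\nu=m=1$, $M=\kappa\in(0,\alpha)$, and input interval $[-1,1]$. Let $\delta\to0$ in the bounds of Appendix F. The lower bound for all reconditioning controllers tends to $(1-\kappa/\alpha)^2$. The upper bound for indirect feedback tends to

$$\mathbb E(|w|-\kappa)_+^2=2\big[(1+\kappa^2)(1-F(\kappa))-\kappa F'(\kappa)\big],\qquad w\sim\mathcal N(0,1).$$

Table I evaluates these expressions; no simulation is involved.

**Table I.** Bounds on the average cost in the limit $\delta\to0$.

| $p$ | $\kappa$ | Indirect feedback, at most | Reconditioning, at least | Ratio, at least |
|---|---|---|---|---|
| 0.99 | 1.5 | 0.0457 | 0.126 | 2.7 |
| 0.999 | 2.5 | 0.00240 | 0.0364 | 15 |
| 0.9999 | 3 | 0.000407 | 0.0373 | 91 |

## VIII. Conclusion

Under two-sided constraints and Assumption 1, reconditioning of affine policies can correct a predicted state only by reducing variances. Efficient terminal gains leave no such reduction in the long run, so their average cost bound is attained for every horizon. Above the level $p^\star$, there are also problems on which no initial plan makes reconditioning competitive with a fixed gain.

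The results do not cover one-sided constraints, joint chance constraints, or nonlinear plans. They also do not cover the variant RC-mod of [1], which drops the reconditioning constraints beyond a finite time.

## Appendix

### A. Proof of Lemma 2

*Part I: Budget.* Fix $j$ and omit it from the notation. For $1\le k\le t$,

$$\sigma_{t|k-1}^2=\|C_j\Phi_{t,k-1|k-1}\Sigma^{1/2}\|^2+\hat\sigma_{t|k}^2.$$

Summing over $k$ and using $\sigma_{t|t}=0$ and Lemma 1 gives

$$d^j_t=\sum_{k=1}^t(\hat\sigma_{t|k}^2-\sigma_{t|k}^2)\ge0.\tag{16}$$

By (5), $|\mu_{t|0}|\le b_j$ and $\sigma_{t|0}\le b_j/\alpha$. The uniform bounds now follow from (3). Since $\Phi_{t,s|s}$ is bounded and depends only on $w_0,\dots,w_{s-1}$, the terms of $e_t$ are martingale differences. This gives the moments of $e_t$.

*Part II: Corrections.* Telescoping gives $g_t=\sum_{k=1}^t(\zeta_{t|k}-\hat\zeta_{t|k})$. The $k$-th summand is an undisturbed trajectory with zero state at time $k$. Hence $g$ is an undisturbed trajectory.

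Fix $j\in\mathcal X$ and $t\ge1$. For $0\le k\le t$, set

$$X_k=\mu_{t|0}+\sum_{s<k}C_j\Phi_{t,s|s}w_s,\qquad\beta_k=\mu_{t|k}-X_k,\qquad Y^j_t=b_j+\max_{k\le t}|X_k|.$$

Then $\beta_0=0$ and $\hat\mu_{t|k}=X_k+\beta_{k-1}$. The state $x_t$ cannot be changed at time $t$, so $C_jg_t=\beta_{t-1}$.

For $1\le k<t$, the disturbance $w_{t-1}$ ensures $\sigma_{t|k}^2\ge G_j\Sigma G_j^\top>0$. Lemma 1 therefore gives $r_k\in(0,1]$ and $y_k\in\mathcal Y_j$ with

$$\beta_k=r_k\beta_{k-1}+(1-r_k)(y_k-X_k),\qquad1-r_k\le\frac{\hat\sigma_{t|k}^2-\sigma_{t|k}^2}{2G_j\Sigma G_j^\top}.$$

By induction, $|\beta_{t-1}|\le(1-\prod_kr_k)Y^j_t$. Since $1-\prod_kr_k\le\min\{1,\sum_k(1-r_k)\}$, (16) yields (9). For $t=0$, (9) holds because $g_0=0$.

The martingale $X_k$ has conditionally Gaussian increments. Their conditional variances sum to at most $b_j^2/\alpha^2$ for every realization. Doob's inequality gives $\|\max_k|X_k-X_0|\|_{L^2}\le2b_j/\alpha$. The exponential martingale gives

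$$\Pr[\max_k|X_k-X_0|\ge a]\le2e^{-a^2\alpha^2/(2b_j^2)}.$$

Both bounds on $Y^j_t$ follow.

*Part III: Cost.* By (3) and (9), $\|g_t\|\lesssim\theta_tY_t$, where $Y_t=\sum_{i=0}^L\sum_{j\in\mathcal X}Y^j_{t+i}$. Hence

$$|\ell(\xi_t)-\ell(\zeta_{t|0}+e_t)|\lesssim\theta_tY_t(1+\|e_t\|+Y_t).$$

The exponential martingale also gives $\|e_t\|_{L^4}\lesssim1$. The Cauchy–Schwarz inequality now proves (10). ∎

### B. Auxiliary Results

Let $K$ be aligned. For $Z\succeq0$ with state block $S$, define

$$\varepsilon(Z)=\operatorname{tr}\big(\Gamma[-K\ \ I]Z[-K\ \ I]^\top\big)\ge0.$$

By (11), every sequence satisfying (4) obeys

$$\sum_j\lambda_jC_jZ_tC_j^\top+\operatorname{tr}(\Pi(S_{t+1}-S_t))=\operatorname{tr}(\Pi\Sigma)+\varepsilon(Z_t).\tag{17}$$

Writing $\xi=I_Kx+(0,u-Kx)$ and applying the Cauchy–Schwarz inequality shows that

$$\|Z-I_KSI_K^\top\|\lesssim\sqrt{\varepsilon(Z)}\qquad\text{whenever }\|Z\|\lesssim1.\tag{18}$$

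If $\sigma_j(K')\le\sigma_j(K)$ for all $j$, then (17) gives $\varepsilon(Z(K'))\le\varepsilon(Z(K))=0$. Since $S(K')\succ0$, this forces $K'=K$. Thus aligned gains are efficient.

Call $Z\succeq0$ *stationary* if the constant sequence $Z$ satisfies (4).

**Lemma 3.** For every stationary $Z$, there is a stabilizing $K'$ with $Z\succeq Z(K')$. If also $C_jZC_j^\top=\sigma_j(K')^2$ for all $j\in\mathcal X$, then $Z=Z(K')$.

*Proof.* Since $S\succeq\Sigma$, a Schur complement gives $Z=I_{K'}SI_{K'}^\top+\operatorname{diag}(0,U)$ with $U\succeq0$. Then $S=A_{K'}SA_{K'}^\top+BUB^\top+\Sigma$, so $K'$ is stabilizing. The difference $Z-Z(K')$ is the stationary covariance of the undisturbed system when $u-K'x$ is white noise with covariance $U$. It is therefore positive semidefinite. If its variances vanish for $j\in\mathcal X$, it is zero by (3). ∎

**Lemma 4.** Let $(A,B)$ be controllable, $K$ stabilizing, $x_0=0$, and $N=n+2$. Let $\Phi'$ be a response with columns $s\ge1$ and covariances $Z'_t$, such that $C_jZ'_tC_j^\top\le\sigma_j(K)^2$ for all $j$ and $t\ge N$. If the intervals $\mathcal Y_j$ are sufficiently wide, there are $\omega>0$ and a reconditioning controller with terminal gain $K$ such that

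$$\mathcal J_T=TJ(K)+\omega\sum_{t<T}\big(\operatorname{tr}(WZ'_t)-J(K)\big)+O(1).$$

*Proof.* By controllability, there is a matrix-valued undisturbed trajectory $\Psi_t$ with $\Psi^{\mathrm x}_2=0$ and $\Psi^{\mathrm x}_N=I$. We define an initial plan with zero mean. Column $0$ follows $K$. Before time $N$, column $1$ is $\Phi'_{t,1}+a\Psi_t$, and the remaining columns are those of $\Phi'$. From time $N$ on, all columns follow $K$.

For large $a$, the columns $s\ge1$ contribute at least the variances of $\Phi'$ at each $t<N$. Indeed, each $C_j\Psi_t$ either vanishes or dominates as $a$ grows. For large $a$, these columns also contribute a state covariance of at least $S(K)$ at time $N$, and hence at all later times. The shifted plan at $k=1$ thus has at least the variances of $\Phi'$ at all times. The initial plan has bounded variances, so it is admissible for wide intervals.

The shifted means are $C_jI_KA_K^{t-1}w_0$. They all lie in their intervals on an event of probability $\omega>0$. On this event, keep the means and switch to $\Phi'$. Lemma 1 permits this with $y=\hat\mu$, and outputs with $\hat\sigma=0$ are unchanged. Off this event, and at all later times, keep the shifted plan. The formula follows because the means, and the covariances of the initial plan, converge exponentially. ∎

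### C. Proof of Theorem 1

The quadratic part of the terminal cost is $\|x\|_\Pi^2$. Plans are parameterized affinely and bijectively by the causal affine functions $\tilde u_t=u_t-Kx_t$ of the disturbances. By (11), the objective of the initial problem equals

$$\sum_{t<N}\mathbb E\|\tilde u_t\|_\Gamma^2=\sum_{t<N}\big(\|\mathbb E\tilde u_t\|_\Gamma^2+\varepsilon(Z_t)\big)\tag{19}$$

plus an affine function of the means, which is constant if $h=0$. In particular, the objective is strictly convex. Denote the solution by $(\zeta^\star,\Phi^\star)$.

*Part I: No other response has smaller or equal variances.* Let $\Phi$ be a response whose variances are all at most those of $\Phi^\star$. Its covariances $Z_t$ are bounded. Summing (17) for both responses gives

$$\sum_{t<T}\varepsilon(Z_t)\le\sum_{t<N}\varepsilon(Z^\star_t)+\operatorname{tr}(\Pi(S_T-S^\star_T)),\qquad T\ge N.$$

Hence $\varepsilon(Z_t)\to0$. By (4) and (18), $S_T\to S(K)$, which is also the limit of $S^\star_T$. Therefore

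$$\sum_{t\ge0}\varepsilon(Z_t)\le\sum_{t<N}\varepsilon(Z^\star_t).\tag{20}$$

The pair $(\zeta^\star,\Phi)$ satisfies (5) for $t<N$. By (19) and (20), its objective is no larger than the optimum. The hypothesis and strict convexity imply that $\Phi$ and $\Phi^\star$ agree for $t<N$. Then (20) forces $\varepsilon(Z_t)=0$ for $t\ge N$, so $\Phi=\Phi^\star$.

*Part II: Induction over time.* Suppose that the plan has only been shifted before time $k$, and take any plan allowed at time $k$. Combine its columns $s\ge k$ with the columns $s<k$ of $\Phi^\star$. By Lemma 1, the resulting response has variances at most those of $\Phi^\star$. By Part I, it equals $\Phi^\star$.

Thus $r=1$ in (7) for all $j\in\mathcal X$ and $t>k$, and the corresponding means are unchanged. They are also unchanged at $t=k$, since both plans start from $x_k$. Applying (3) to $\zeta_{\cdot|k}-\hat\zeta_{\cdot|k}$ shows that the two plans coincide. This proves statement 1.

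*Part III: Long horizons.* The plans with $\sum_{t\ge0}\mathbb E\|\tilde u_t\|_\Gamma^2<\infty$ form a Hilbert space. The admissible ones form a nonempty closed convex subset, which has a unique element $\tilde u^\circ$ of least norm.

Consider this plan and all its truncations, obtained by setting $\tilde u_t=0$ from some time on. At time $t$, their $L^2$ distance from the trajectory under $u=Kx$ is at most a constant times

$$\sum_{s\le t}\rho^{t-s}\|\tilde u^\circ_s\|_{L^2}$$

for some $\rho<1$. This tends to zero. By strict admissibility, there is an $N_1$ such that all these plans satisfy (5) with a common positive margin for $t\ge N_1$. The truncation at $N_1$ is therefore admissible, and by minimality it equals $\tilde u^\circ$.

By (19), $\tilde u^\circ$ solves the initial problem for every $N\ge N_1$. Since $A_K$ is Schur stable, the constraints for $t\ge N$ hold in a neighborhood of this solution. By convexity, deleting them does not change the optimum. ∎

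### D. Proof of Theorem 2

The initial plan satisfies $\zeta_{t|0}\to0$ and $Z^0_t\to Z(K)$. Every sequence $T\to\infty$ has a subsequence along which $T^{-1}\sum_{t<T}\mathbb EZ_t$ converges to some $\bar Z$. This matrix is stationary, and

$$\bar d_j:=\sigma_j(K)^2-C_j\bar ZC_j^\top\ge0.$$

Averaging (10) and using $\theta_t^2\le\theta_t$ and Jensen's inequality gives, along the subsequence,

$$\limsup|\mathcal J_T/T-\operatorname{tr}(W\bar Z)|\lesssim\Big(\sum_{j\in\mathcal X}\bar d_j\Big)^{1/2}.\tag{21}$$

*Part I: Efficient gains.* Lemma 3 provides $K'$ with $\sigma_j(K')^2\le C_j\bar ZC_j^\top\le\sigma_j(K)^2$. Efficiency forces $K'=K$. Hence all $\bar d_j$ vanish and $\bar Z=Z(K)$. Statement 1 follows from (21).

*Part II: Nearby gains.* Define $\varepsilon$ using $K^\circ$. Applying (17) to $\bar Z$ and to $Z(K)$ gives

$$\varepsilon(\bar Z)+\sum_j\lambda_j\bar d_j=\varepsilon(Z(K))\lesssim\|K-K^\circ\|^2,$$

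because $\|Z(K)\|\lesssim1$ by Lemma 2. By (18) and stability of $A_{K^\circ}$, a stationary $Z$ with $\|Z\|\lesssim1$ satisfies $\|Z-Z(K^\circ)\|\lesssim\sqrt{\varepsilon(Z)}$. We apply this to $\bar Z$ and $Z(K)$. Together with (21), it proves statement 2.

*Part III: Inefficient gains.* Let $K'\ne K$ be stabilizing, with $\sigma_j(K')\le\sigma_j(K)$ for all $j$. The response of $u=K'x$ has covariances increasing to $Z(K')$, so Lemma 4 applies. For $\ell=\|u-K'x\|^2$, we have $\operatorname{tr}(WZ'_t)=0<J(K)$. The resulting average cost is $(1-\omega)J(K)$. ∎

### E. Proof of Theorem 3

*Part I: Decay of the budget.* Fix a realization and let $t\ge N$. Set

$$\Delta_t=S_t-S^0_t,\qquad\varepsilon_t=\varepsilon(Z_t),\qquad E_t=-\operatorname{tr}(\Pi\Delta_t).$$

Subtracting (17) for the initial and the realized response gives

$$E_t-E_{t+1}=\varepsilon_t+\sum_j\lambda_jd^j_t.$$

By (18), $\|\Delta_{t+1}-A_K\Delta_tA_K^\top\|\lesssim\sqrt{\varepsilon_t}$. Choose a norm $\|\cdot\|_*$ in which $\Delta\mapsto A_K\Delta A_K^\top$ contracts by a factor $\rho<1$. Then

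$$\|\Delta_{t+1}\|_*^2\le\rho\|\Delta_t\|_*^2+c_1\varepsilon_t$$

for a constant $c_1>0$. The function $V_t=E_t+\|\Delta_t\|_*^2/(2c_1)$ therefore satisfies

$$V_t-V_{t+1}\ge\frac{\varepsilon_t}{2}+\sum_j\lambda_jd^j_t+\frac{1-\rho}{2c_1}\|\Delta_t\|_*^2.\tag{22}$$

Since $V_t$ is bounded, $\Delta_t\to0$. Hence $V_t$ decreases to zero. Boundedness of $\Delta_t$ also gives $V_t\lesssim\|\Delta_t\|_*$, so (22) implies $V_{t+1}\le V_t-c_2V_t^2$ for a constant $c_2>0$. As long as $V_{t+1}>0$, this gives $1/V_{t+1}\ge1/V_t+c_2$. Thus $V_t\lesssim1/(t-N+1)$.

By (18), $\|Z_t-Z^0_t\|^2\lesssim\|\Delta_t\|_*^2+\varepsilon_t$. Summing (22) now yields, for every realization,

$$\sum_{t\ge T}\Big(\varepsilon_t+\|Z_t-Z^0_t\|^2+\sum_{j\in\mathcal X}d^j_t\Big)\lesssim\frac1{T-N+1},\qquad T\ge N.\tag{23}$$

*Part II: Cost and input bounds.* By (23), $\theta_t\lesssim1/(t-N+1)$. By (23) and the Cauchy–Schwarz inequality, the sum of $\|Z_t-Z^0_t\|$ over each block $2^i\le t-N+1<2^{i+1}$ is $\lesssim1$. Summing (10) shows that $\mathcal J_T$ is within $O(N+\log T)$ of the cost of the initial plan. That cost is $TJ(K)+O(N)$, which proves (12).

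For $t\ge N$, we have $u_t-Kx_t=[-K\ \ I](e_t+g_t)$. Hence

$$\mathbb E\|u_t-Kx_t\|^2\lesssim\mathbb E\varepsilon_t+(t-N+1)^{-2},$$

and (13) follows from (23).

*Part III: Sharpness.* Take box constraints, $B=\Sigma=I_2$, and

$$A=\tfrac12\begin{bmatrix}3&-1\\-1&3\end{bmatrix}.$$

Let $K$ be the LQR gain for unit weights. In the orthonormal basis $(1,\pm1)/\sqrt2$, the system splits into two modes with poles $a_1=1$ and $a_2=2$. Their Riccati solutions are $\Pi_1=(1+\sqrt5)/2$ and $\Pi_2=2+\sqrt5$. The modal gains are $-\bar k_i$, where $\bar k_i=a_i\Pi_i/(1+\Pi_i)$, and the stationary variances satisfy $\bar s_i>1$. For independent modes, each original state or input has the average of the two modal variances.

Suppose that the modal variances are $(s_1,s_2)=(\bar s_1+\eta,\bar s_2-\eta)$. We choose modal gains $-k_i$ such that

$$\sum_ik_i^2s_i=\sum_i\bar k_i^2\bar s_i,\qquad\sum_i(a_i-k_i)^2s_i=\sum_i(a_i-\bar k_i)^2\bar s_i.\tag{24}$$

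At $\eta=0$ and $k=\bar k$, the Jacobian with respect to $k$ is nonsingular, because the ratios $\bar k_i/(a_i-\bar k_i)=\Pi_i$ differ. The implicit function theorem gives a solution $k(\eta)=\bar k+O(\eta)$.

By (24), all four constrained variances have their stationary values, and the next modal variances have the form $(\bar s_1+\eta',\bar s_2-\eta')$. Identity (17) gives

$$0\le(\Pi_2-\Pi_1)(\eta-\eta')=\varepsilon=O(\eta^2).$$

Starting from a small $\eta_3>0$, the iteration therefore satisfies $\eta_t-c_3\eta_t^2\le\eta_{t+1}\le\eta_t$ for some $c_3>0$. If $\eta_3\le1/(2c_3)$, then $1/\eta_{t+1}\le1/\eta_t+2c_3$. Hence $\eta_t\ge c_4/t$ for some $c_4>0$.

A response with columns $s\ge1$ has modal variances $(1,1)$ at time $2$. Since $\bar s_i>1$, one step of modal feedback takes them to $(\bar s_1+\eta_3,\bar s_2-\eta_3)$. Continuing with the gains $k(\eta_t)$ defines a response $\Phi'$ to which Lemma 4 applies. For $\ell=([x]_1-[x]_2)^2/2$, we have $\operatorname{tr}(WZ'_t)-J(K)=-\eta_t$ for $t\ge3$. Summing proves the claim. ∎

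### F. Proof of Theorem 4

*Part I: Below the threshold.* By (3) and (14), $\xi_t-\xi^{K_0}_t$ is bounded. Project each entry of $\xi_t$ in $L^2$ onto the linear span of the disturbance entries. The projected process is causal and satisfies (1). It is thus given by a response, with covariances $Z_t\preceq\mathbb E\xi_t\xi_t^\top$.

If $|f|\le a$, the projection of $f$ has norm at most $a\sqrt{2/\pi}$. Indeed, every unit vector $v$ in the span is standard normal, and $\mathbb E[fv]\le a\,\mathbb E|v|$. The projection leaves $\xi^{K_0}_t$ unchanged, so (14) yields

$$\limsup_{t\to\infty}\alpha\sqrt{C_jZ_tC_j^\top}\le\alpha\sigma_j(K_0)+\alpha\sqrt{2/\pi}\,\big(b_j-\alpha\sigma_j(K_0)\big)<b_j.$$

The last step uses $\alpha<\sqrt{\pi/2}$.

Take a limit $\bar Z$ of the time averages of $Z_t$ along a sequence that attains $\liminf_T\mathcal J^{\mathrm{tube}}_T/T$. Lemma 3 gives $K$ with $Z(K)\preceq\bar Z$. This gain is strictly admissible and has the claimed cost. Since $x_0=0$, the plan $u=Kx$ is feasible for the initial problem, and (6) completes statement 1.

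*Part II: Construction above the threshold.* Choose $\kappa\in(\sqrt{\pi/2},\alpha)$. Choose an integer $D$ and $\eta>0$ such that $\kappa(\sqrt{2/\pi}-4/\sqrt D)\ge1+\eta$, and set $m=D\nu$.

Let $q_1,\dots,q_m$ be independent and uniform on the unit sphere of $\mathbb R^\nu$. For a unit vector $v$, polar decomposition of a standard Gaussian vector gives $\mathbb E|q_i^\top v|\ge\sqrt{2/(\pi\nu)}$. Symmetrization and the contraction principle [14, Lemma 6.3, Thm. 4.12], with independent random signs $\tau_i$, give

$$\mathbb E\sup_{\|v\|=1}\Big|\frac1m\sum_i|q_i^\top v|-\mathbb E|q_1^\top v|\Big|\le\frac4m\,\mathbb E\Big\|\sum_i\tau_iq_i\Big\|\le\frac4{\sqrt m}.$$

Fix a realization for which the supremum is at most $4/\sqrt m$, and let $M=(\kappa\nu/m)[q_1\ \cdots\ q_m]$. The support function of $M[-1,1]^m$ is at least $(1+\eta)\sqrt\nu$ on the unit sphere. This set therefore contains the centered ball of that radius.

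Use system (15) with $0<\delta\le1$. Constrain each input to $[-1,1]$ and each state to $[-b,b]$, for any fixed $b\ge\kappa\nu+1+2\alpha$. Let

$$\ell=\|x^b\|^2+\delta^2(\|x^a\|^2+\|x^c\|^2+\|u\|^2).$$

Here $A^2=0$, $B$ has full column rank, and $K_0=0$ is strictly admissible.

*Part III: Indirect feedback.* With $K_0=0$, the method of [5] minimizes the expected cost, given the measured state, over input sequences. Its constraints act on a nominal trajectory that starts from zero. The input constraints are not tightened, and the state bounds are tightened by at most $\sqrt2\alpha$.

For inputs in the box, the nominal state stays in

$$\{z^a=0,\ \|z^b\|_\infty\le\kappa\nu,\ \|z^c\|_\infty\le1\}.$$

This set is invariant and satisfies the tightened constraints, so we use it as the terminal set. Only the input constraints then remain.

With the Lyapunov terminal weight $Q+A^\top QA$, the problem separates over the input times. The applied input minimizes $\|x^a_t+Mu\|^2+(\delta^2+\delta^4)\|u\|^2$ over $[-1,1]^m$. For $w\sim\mathcal N(0,I_\nu)$ and fixed $\nu$, it follows that

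$$\limsup_T\mathcal J_T/T\le\mathbb E\operatorname{dist}(w,M[-1,1]^m)^2+O(\delta^2)\le2e^{-\eta^2\nu/2}+O(\delta^2).\tag{25}$$

The last step integrates the Gaussian concentration bound $\Pr[\|w\|\ge\sqrt\nu+a]\le e^{-a^2/2}$.

*Part IV: Reconditioning.* Consider any reconditioning controller and any input coordinate $i$. By (5), the initial plan gives $[u_t]_i$ a variance of at most $1/\alpha^2$. In every response, the variance of $[x^c_{t+1}]_i$ equals $1$ plus $\delta^2$ times that of $[u_t]_i$. The unused budget of this state is therefore at most $\delta^2/\alpha^2$.

Since $\alpha>1$, (9) bounds the $L^2$ norm of the correction of $[x^c_{t+1}]_i$ by $2b\delta^2$. Because $g$ is an undisturbed trajectory, this correction is $\delta$ times the correction of $[u_t]_i$. Let $v_t$ be the deterministic mean input of the initial plan. Then (8) gives

$$\|[u_t-v_t]_i\|_{L^2}\le1/\alpha+2b\delta.$$

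For $t\ge1$, we have $x^b_{t+1}=w^a_{t-1}+Mu_t+\delta w^b_t$. Hence

$$\mathbb E[(w^a_{t-1})^\top x^b_{t+1}]=\nu+\frac{\kappa\nu}m\sum_i\mathbb E\big[(q_i^\top w^a_{t-1})[u_t-v_t]_i\big]\ge\nu\Big(1-\frac\kappa\alpha-2\kappa b\delta\Big).$$

For small $\delta$, the right-hand side is positive, and the Cauchy–Schwarz inequality yields

$$\mathbb E\|x^b_{t+1}\|^2\ge\nu\Big(1-\frac\kappa\alpha-2\kappa b\delta\Big)^2.\tag{26}$$

Set $\gamma=\min\{\eta^2/2,\,(1-\kappa/\alpha)^2/4\}$. For sufficiently small $\delta$, (25) and (26) prove statement 2. ∎
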